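\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}

\title{Growth-free posterior contraction in unclipped generalized linear models: exact zeros fail and the horseshoe is critical}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Posterior contraction theorems for sparse generalized linear models typically restrict the growth of the true coefficients, or cap the Fisher information, as the clipped models of Guha and Pati do. We study which priors need neither restriction. For ordinary Poisson regression on a class of well conditioned designs, we prove that no prior chosen independently of the design has a posterior that is both exactly sparse and uniformly within a bounded distance of the truth. Giving up exact zeros is enough. The horseshoe posterior contracts at the $\ell_1$ rate $s\sqrt{\log d/n}$, adaptively in the sparsity $s$ and uniformly over coefficients of arbitrary size. This follows from a posterior inequality valid for a broad class of models, clipped or not, with no compatibility condition. The logarithmic pole of the horseshoe is critical: a shrinkage density with a pole $|x|^{-\nu}$ succeeds for $s<1/\nu$ and fails for $s>1+1/\nu$. The proof replaces the prior mass condition by a log-concavity property of the expected posterior.
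\end{abstract}

\section{Introduction}
A generalized linear model (GLM) relates a response to $d$ covariates through a linear predictor $x^\T\beta$. With $n$ observations and a true vector $\beta^*$ having $s$ non-zero entries, the benchmark for the $\ell_1$ error is $s\sqrt{\log d/n}$. In Gaussian linear regression, the spike-and-Laplace posterior reaches it however large those entries are \cite{CSV}. We call such a guarantee \emph{growth-free}. Large coefficients are more troublesome in a GLM because they change the amount of information in the data. A Poisson count with log-mean $t$, for example, has Fisher information $e^t$.

For priors with exact zeros, the general results of Jiang \cite{Jiang} and of Jeong and Ghosal \cite{JG} restrict the growth of $\beta^*$. The analysis of Lee, Chae and Martin \cite[Assumption (A2)]{LCM} requires the logarithm of the largest response variance to be $O(\log d)$. Atchad\'e \cite{Atchade} treats logistic regression, where the information is bounded. Li and Lu \cite{LL} give recent distributional approximations. For continuous shrinkage priors, growth-free results are known in the normal means model \cite{PKV}. In regression \cite{SL,WG}, the theory of Song and Liang \cite{SL} needs a polynomial bound on $\|\beta^*\|_\infty$ even with Gaussian errors. Outside the Bayesian framework, the estimators of Baraud and Chen \cite{BC} have Hellinger risk bounds that do not involve the size of the coefficients.

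Guha and Pati \cite{GP} sought a growth-free theorem for GLMs. They clip the link so that the information is bounded, and they assume a global quadratic lower bound on the Kullback--Leibler divergence. These two requirements conflict. As Section \ref{sec:ic} shows, the quadratic bound fails in all their non-Gaussian examples, whereas it can hold for Poisson regression that has \emph{not} been clipped. One is led to ask whether clipping is only a device of proof and, if it is not, which priors can do without it.

This article gives three results.
\begin{itemize}
\item Clipping is not only a device of proof. In unclipped Poisson regression, exact sparsity and growth-free contraction are incompatible for \emph{every} design-independent prior, whatever its slab, model weights or hierarchy (Theorem \ref{thm:3}).
\item Heavy tailed continuous priors with at most a logarithmic pole, including the horseshoe, need neither clipping nor a growth condition (Theorems \ref{thm:1} and \ref{thm:2}).
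\item Any polynomial pole brings the failure back. Within the normal--beta-prime family, the boundary lies exactly at the horseshoe's pole (Corollary \ref{cor:2}).
\end{itemize}
Continuous priors are usually regarded as computational substitutes for spike-and-slab priors. Here they have a guarantee that spike-and-slab priors cannot have.

The negative results rest on the mechanism of Lindley's paradox \cite{Lindley}. That additional valid observations can harm a sparse procedure is also a theme of semi-random sparse recovery \cite{Kelner}. The positive results cannot use the customary prior mass argument, since Kullback--Leibler neighborhoods of $\beta^*$ can have arbitrarily small volume. They use instead the theorem of Pr\'ekopa \cite{Prekopa} and peakedness comparisons in the tradition of Anderson \cite{Anderson} and Kanter \cite{Kanter}.

Sections \ref{sec:glm} and \ref{sec:prior} describe the models and the priors. Section \ref{sec:ass} discusses the assumptions, and Section \ref{sec:main} states the results. Proofs are in Appendices \ref{app:1}--\ref{app:3}, with auxiliary results in Appendix \ref{app:aux}.

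\subsection{Notations}
We write $\|\beta\|_0$ for the number of non-zero entries, $e_j$ for the coordinate vectors, and $h=\beta-\beta^*$ throughout. Expectations are taken under $\beta^*$ with the design fixed. Unless stated otherwise, positive constants $c,C,C_0,\dots$ depend only on the constant $K$ of Section \ref{sec:glm} and the density $g$ of Section \ref{sec:prior}. Unnumbered constants may change from line to line.

\section{Construction of the GLM family}\label{sec:glm}
\subsection{Regular GLMs}
Let $X$ be an $n\times d$ design with rows $x_i^\T$. The responses $Y=(y_1,\dots,y_n)$ are independent, and $y_i$ has density
\[
\exp\{T(y)\eta(t)-A(\eta(t))\},\qquad t=x_i^\T\beta,
\]
with respect to a base measure. The function $\eta$ maps $\R$ into the interior of the natural parameter space and has $\eta'>0$. The variance of $T$ and the Fisher information are
\[
V(t)=A''(\eta(t)),\qquad I(t)=\eta'(t)^2V(t).
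\]

\noindent\textbf{Regularity condition.} For some constant $K$:
\begin{itemize}
\item[(R1)] $\log\eta'$ and $\log V$ are $K$-Lipschitz;
\item[(R2)] for each $t$, the Wasserstein-1 distance between the law of $(T-\E_tT)/\sqrt{V(t)}$ and the standard normal law is at most $KI(t)^{-1/2}$.
\end{itemize}
This condition is assumed from now on. It puts no upper bound on $I$. Condition (R2) says that very informative observations are nearly Gaussian. It holds automatically if $I$ is bounded, since the distance is at most $2$.

We measure discrepancy by the Bhattacharyya divergence, the negative logarithm of the Hellinger affinity. For observation $i$ and a shift $\delta$ of its linear predictor, this is
\[
r_i(\delta)=\frac{A(\theta)+A(\theta^*)}2-A\Big(\frac{\theta+\theta^*}2\Big),\qquad \theta^*=\eta(x_i^\T\beta^*),\quad \theta=\eta(x_i^\T\beta^*+\delta).
\]

\subsection{Connection to regression settings}
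\begin{itemize}
\item \emph{Poisson regression.} Here $\eta(t)=t$ and $V=I=e^t$. A standardized sum of $m$ i.i.d.\ centered variables $U$ of variance $\sigma^2$ is within Wasserstein-1 distance $\E|U|^3/(\sigma^3\sqrt m)$ of the normal law \cite{Goldstein}. Splitting a Poisson variable into $m\to\infty$ summands gives (R2) with $K=1$.
\item \emph{Linear and logistic regression.} Here $\eta(t)=t$, $|(\log V)'|\le1$, and $I$ is bounded. The error variance in the linear model is known.
\item \emph{Negative binomial and gamma regression with log link and known shape $q$.} The pair $(\eta',V)$ equals $(q/(q+e^t),\,e^t+e^{2t}/q)$ and $(qe^{-t},\,e^{2t}/q)$ respectively. So (R1) holds and $I\le q$.
\item \emph{The clipped examples of \cite{GP}.} These use $\eta(t)=t_0-\log(1+e^{t_0-t})$, for which $\log\eta'$ is 1-Lipschitz and $\eta'=1-e^{\eta-t_0}$. Substitution gives $|(\log V)'|\le2$ in each example, and $I$ is bounded.
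\end{itemize}

\section{Construction of the shrinkage prior}\label{sec:prior}
The coefficients are independent with density $g_\tau(x)=g(x/\tau)/\tau$. The fixed density $g$ is even, positive and non-increasing on $(0,\infty)$. For some $\alpha,q>0$ it satisfies
\begin{equation}\label{eq:g}
g(x)\le Cx^{-1-\alpha}\quad(x\ge1),\qquad g(x)\le2^qg(2x)\quad(x>0).
\end{equation}
The strength of its pole at zero is measured by
\[
\Lambda(u)=\sup_{0<x\le1}\frac{g(ux)}{g(x)},\qquad \Lambda_s=\Big(\int_0^1\Lambda(u)^s\,du\Big)^{1/s}\in[1,\infty].
\]

The horseshoe has $g(x)\asymp\log(1+x^{-2})$ \cite[Theorem 1]{CPS}. Hence $\alpha=1$, $\Lambda(u)\le C\log(e/u)$ and $\Lambda_s\le Cs$. Bounded densities, such as Student's, have $\Lambda_s\le C$.

The normal--beta-prime family \cite{ADC} mixes $\mathrm N(0,w)$ over a density proportional to $w^{a-1}(1+w)^{-a-b}$. The horseshoe is the case $a=b=1/2$. The tails are of order $|x|^{-1-2b}$. Near zero, $g$ is bounded if $a>1/2$ and logarithmic if $a=1/2$, so that $\Lambda_s\le Cs$ in both cases. If $a<1/2$, it is of order $|x|^{-\nu}$ with $\nu=1-2a$, and $\Lambda_s<\infty$ exactly when $s<1/\nu$.

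\section{Assumptions on data generating distribution and prior}\label{sec:ass}
\subsection{Order assumptions and hyper-parameter selection}
Fix any $N\ge\max\{2,n,d,\max_i\|x_i\|_1\}$ and choose
\begin{equation}\label{eq:tau}
0<\tau\le N^{-\max(16,\,4/\alpha)},\qquad L=\log(1/\tau).
\end{equation}
This choice involves neither $\beta^*$ nor its sparsity. If $n\le d$ and the entries of $X$ lie in $[-1,1]$, one can take $N=d$ and, for the horseshoe, $\tau=d^{-16}$. The exponent has not been optimized.

\subsection{Identifiability and compatibility}\label{sec:ic}
Define the divergence and the compatibility number
\begin{align}
\cD(h)&=\sum_{i=1}^n\min\{r_i(x_i^\T h),\,N(x_i^\T h)^2\},\label{eq:D}\\
\phi^2(\beta^*,k)&=\inf\Big\{\frac{\cD(h)}{n\|h\|_2^2}:\ \|h\|_0\le k,\ 0<\|h\|_2\le1+\|\beta^*\|_2\Big\}.\nonumber
\end{align}
The truncation in \eqref{eq:D} concerns the loss only; the likelihood is never modified. In every regular GLM, $\phi(\beta^*,k)>0$ whenever any $k$ columns of $X$ are linearly independent. In linear regression with unit variance, $8\phi^2$ is the smallest $k$-sparse eigenvalue of $X^\T X/n$.

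The assumptions IC(Model) and IC(Dimension) of \cite{GP} instead require the Kullback--Leibler divergence to grow quadratically along entire rays. In each non-Gaussian example of \cite{GP}, $\eta$ is Lipschitz and $A'$ is bounded on its range. The divergence then grows at most linearly, and those assumptions fail. Unclipped Poisson regression behaves better.

\begin{proposition}\label{prop}
Consider Poisson regression.
\begin{itemize}
\item[(a)] If the rows of $X$ include pairs $\pm z_1,\dots,\pm z_m$, then $\cD(h)\ge\frac18\sum_i(z_i^\T h)^2$ for all $\beta^*$ and $h$. The Kullback--Leibler divergence is at least $\sum_i(z_i^\T h)^2$.
\item[(b)] Let the rows be i.i.d.\ copies of a vector $x$ distributed as $-x$, with $\bbP(|x^\T h|\ge c_0\|h\|_2)\ge c_0$ for all $h$. If $d\ge2$ and $n\ge Ck\log d$, then with probability at least $1-Ce^{-cn}$ we have $\phi^2(\beta^*,k)\ge c_0^3/32$ for all $k$-sparse $\beta^*$. Here $c,C$ depend only on $c_0$.
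\end{itemize}
\end{proposition}
Part (b) covers standard Gaussian designs and random sign designs.

\section{Growth-free posterior contraction in $\ell_1$ norm}\label{sec:main}
\subsection{A posterior inequality for every coefficient vector}
Let $1\le s\le d$ and $\|\beta^*\|_0\le s$. Put
\[
J(h)=\sum_{j:\,|h_j|>\sqrt\tau}\log\frac{|h_j|}\tau,\qquad
H(h)=s\log\frac{\Lambda_s}\tau+\sum_{j=1}^d\log\big(1+|h_j|\wedge|\beta_j^*|\big).
\]

\begin{theorem}\label{thm:1}
For every regular GLM, every design, every prior satisfying the conditions of Section \ref{sec:prior} and \eqref{eq:tau}, and every $\beta^*$ with $\|\beta^*\|_0\le s$,
\[
\E\,\Pi\big(\cD(h)+J(h)>C\,H(h)\mid Y\big)\le C/N.
\]
\end{theorem}

Oracle inequalities for heavy tailed priors, such as those of Dalalyan and Tsybakov \cite{DT}, pay $\log(1+|\beta_j^*|/\tau)$ for coordinate $j$. Here the size of a coefficient is replaced by the smaller of its size and its error. The Fisher information does not appear in $H$ at all.

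The main idea is easiest to see for a Gaussian likelihood ratio $\exp(\zeta^\T Wh-\|Wh\|_2^2/2)$, where $\zeta$ is standard normal and $W$ is any matrix. Let $Z(\zeta)$ be its integral against a prior symmetric about $h=0$. The expected posterior has density
\begin{equation}\label{eq:key}
\E\,\frac{\exp(\zeta^\T Wh-\|Wh\|_2^2/2)}{Z(\zeta)}=\E\,\frac1{Z(\zeta+Wh)}
\end{equation}
relative to that prior. Since $Z$ is even and log-convex, \eqref{eq:key} is an \emph{even log-concave function of $h$}. Such a factor favors the center of a unimodal product prior, however large $W$ is. We apply this to the very informative observations, so that the size of their marginal likelihood never has to be estimated.

\subsection{Posterior dimension and truth adaptive contraction}
\begin{theorem}\label{thm:2}
In the setting of Theorem \ref{thm:1}, suppose $\Lambda_s\le1/\tau$. There are constants $C_0,C$ such that, with $\phi=\phi(\beta^*,C_0s)$, each of the following conclusions has expected posterior probability at least $1-C/N$.
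\begin{itemize}
\item[(a)] If $n\phi^2\ge\tau$, then $\cD(h)\le CsL$ and $\#\{j:|\beta_j|>\sqrt\tau\}\le Cs$.
\item[(b)] If $n\phi^2\ge CsL$, then
\[
\|\beta-\beta^*\|_2\le\frac C\phi\sqrt{\frac{sL}n},\qquad \|\beta-\beta^*\|_1\le\frac{Cs}\phi\sqrt{\frac Ln}.
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:1}
Consider linear or Poisson regression with $n\le d$ and design entries in $[-1,1]$. Use the horseshoe with $\tau=d^{-16}$. If $\phi(\beta^*,C_0s)\ge\phi_0$ for all $s$-sparse $\beta^*$ and $s\log d\le c\phi_0^2n$, then
\[
\sup_{\|\beta^*\|_0\le s}\E\,\Pi\Big(\|\beta-\beta^*\|_1>\frac{Cs}{\phi_0}\sqrt{\frac{\log d}n}\ \Big|\ Y\Big)\le\frac Cd.
\]
\end{corollary}

For Poisson regression with a random sign design, Proposition \ref{prop}(b) verifies the hypothesis with high probability for all $s\le cn/\log d$ at once. The rate is then minimax when $\log(d/s)\asymp\log d$. Indeed, the Kullback--Leibler divergence from the model with $\beta=0$ is at most $Cn\|\beta\|_2^2$ on the unit ball, so the usual Fano argument applies.

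\subsection{Failure of exact zeros and of polynomial poles}
Let $X_0$ be any matrix, each of whose rows either equals $\pm e_1$ or has first entry zero. For a vector $v$ with $v_1=0$, \emph{appending $v$} means adding the two rows $e_1+v$ and $e_1-v$. Let $\mathcal X$ be the class of designs obtained from $X_0$ by appending one vector, which is either $0$ or $e_j-\theta e_l$ with distinct $j,l\ge2$ and $\theta\in[0,1]$.

These designs can be well conditioned. Let $X_0$ consist of pairs $\pm z_i$, where half of the $z_i$ equal $e_1$ and the others are random sign vectors with first entry zero. Proposition \ref{prop}(a) and the sparse eigenvalue bound for sign matrices then give $\phi(\beta^*,k)\ge c$ for $k\le cn/\log d$ and every $\beta^*$, with high probability. Appending a bounded number of vectors preserves this. Corollary \ref{cor:1} therefore applies to the very designs used below. The identifiability assumptions of \cite{GP} also reduce here to conditions for a linear model.

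\begin{theorem}\label{thm:3}
Consider Poisson regression with $d\ge3$.
\begin{itemize}
\item[(a)] For every prior $\Pi$ on $\R^d$, every $k\ge0$ and every $R>0$,
\[
\inf_{X\in\mathcal X}\ \inf_{\|\beta^*\|_0\le3}\E\,\Pi\big(\|\beta\|_0\le k,\ \|\beta-\beta^*\|_\infty\le R\mid Y\big)\le\frac12+\frac k{d-1}.
\]
\item[(b)] Let $\Pi=G^{\otimes d}$, where $G$ has a locally bounded density on $(0,\infty)$. Suppose that, for an integer $2\le k<d$,
\[
\limsup_{\omega\downarrow0}\,G([-\omega,\omega])^k/\omega^{k-1}=\infty.
\]
Append $e_2-e_3,\dots,e_k-e_{k+1}$ to $X_0$. Then for every $R>0$,
\[
\inf_{\|\beta^*\|_0\le k+1}\E\,\Pi(\|\beta-\beta^*\|_\infty\le R\mid Y)=0.
\]
\item[(c)] Let $\Pi$ be the prior of \cite{GP}: a support $S$ has weight proportional to $d^{-a_n|S|}\binom d{|S|}^{-1}$, $a_n>0$, and its coefficients are independent Laplace variables of rate $\lambda_n\le d$. Let $X_0$ have entries in $[-1,1]$ and append $e_2-e_3$. Suppose $d\to\infty$, $M_n/\log d\to\infty$ and $M_n\le n$. For a small absolute constant $c$, put $b_n=c\sqrt{M_n/n}$ and $\beta^*=M_ne_1+b_n(e_2+e_3)$. Then
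\[
\E\,\Pi(\|\beta-\beta^*\|_1\le b_n/2\mid Y)\to0.
\]
\end{itemize}
\end{theorem}

In (a), the prior may depend on $n$, $d$ and all of $X_0$. Thus the dimension theorem and the contraction theorem of \cite{GP} cannot both survive the removal of clipping, for any such prior and at any rate.

Part (b) covers i.i.d.\ spike-and-slab priors with $k=2$. It also covers every pole $|x|^{-\nu}$ with $k>1/\nu$, and hence Dirichlet--Laplace priors \cite{BPPD} with concentration parameter below one.

In (c), $b_n\gg\sqrt{\log d/n}$. For that prior, the benchmark rate is therefore lost as soon as the largest log-mean may exceed the order $\log d$.

\begin{corollary}\label{cor:2}
For Poisson regression with a normal--beta-prime prior, the guarantee of Corollary \ref{cor:1} holds at all sparsity levels for a suitable $\tau$ if and only if $a\ge1/2$. If $a<1/2$, it holds for $s<1/(1-2a)$. For any fixed $s>1+1/(1-2a)$ it fails, whatever the choice of $\tau$.
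\end{corollary}
This follows from Theorem \ref{thm:2} with $\tau=d^{-\max(16,\,2/b)}$, Theorem \ref{thm:3}(b), and the values of $\Lambda_s$ in Section \ref{sec:prior}.

\section{Conclusion}
Earlier work traced growth conditions to the tails of the prior. When the Fisher information is unbounded, the behavior of the prior at the origin is also decisive. Atoms and polynomial poles let a few very precise observations override the rest of the data, whereas a logarithmic pole does not.

The results concern uniformity. The failures occur at very large counts and at specially aligned coefficients, and the small value of $\tau$ is not a tuning recommendation. We have not treated priors adapted to every row of the design, or identity links on a natural parameter space smaller than $\R$. Whether the set $\{j:|\beta_j|>\sqrt\tau\}$ recovers the true support exactly under a beta-min condition, with no growth condition, is left open.

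\appendix
\section{Proof of Theorem \ref{thm:1}}\label{app:1}
We may assume that $\Lambda_s<\infty$ and that $N$ exceeds a large constant. Let $\epsilon=\sqrt\tau\le N^{-8}$. The prior density of $h$ satisfies
\begin{equation}\label{eq:pi0}
\pi(h)=\prod_jg_\tau(\beta_j^*+h_j)\ \ge\ \pi_0(h):=\prod_jf_j(h_j),\qquad f_j(x)=g_\tau(|\beta_j^*|+|x|)\one\{|x|\le\epsilon\}.
\end{equation}
Write $I_i=I(x_i^\T\beta^*)$, $\delta_i=x_i^\T h$ and $u_i=\sqrt{I_i}\,\delta_i$. Let $\ell_i,\psi_i,\xi_i,m_i$ be the quantities of Lemma \ref{lem:1} for observation $i$. Split the observations into
\[
\cA=\{i:I_i>N^{10}\},\qquad \cB=\{i:I_i\le N^{10}\}.
\]
Let $\ell_\cA,\cR_\cA,\cD_\cA$ be the sums over $\cA$ of $\ell_i(\delta_i)$, of $r_i(\delta_i)$, and of the terms in \eqref{eq:D}. Define the sums over $\cB$ likewise, and define the matrix $W$ by $Wh=(u_i)_{i\in\cA}$.

\medskip\noindent\emph{Step 1: Gaussian approximation on $\cA$.}
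By (R2), on an enlarged probability space there is a standard normal vector $\zeta=(\zeta_i)_{i\in\cA}$, independent of the observations in $\cB$, with $\E|\xi_i-\zeta_i|\le KN^{-5}$. By Markov's inequality, the event
\[
\Omega_1=\Big\{\|\xi\|_2\le N,\quad\|\zeta\|_2\le N,\quad\sum_{i=1}^nm_i\le N^2,\quad\sum_{i\in\cA}|\xi_i-\zeta_i|\le N^{-3}\Big\}
\]
has probability at least $1-C/N$. Put $\ell^G(h)=\zeta^\T Wh-\|Wh\|_2^2/2$ and $\mathcal N=\{h:\cR_\cA(h)\le N^3\}$.

For $h\in\mathcal N$, Lemma \ref{lem:1}(a) first gives $|\delta_i|\le1$ on $\cA$, and then $\|Wh\|_2^2\le CN^3$. Hence $|\delta_i|\le CN^{-7/2}$ on $\cA$. Lemma \ref{lem:1}(b) now shows that, on $\Omega_1$,
\begin{equation}\label{eq:near}
|\ell_\cA(h)-\ell^G(h)|\le CN^{-7/2}(N^{5/2}+N^3)+CN^{-3/2}\le1,\qquad\cD_\cA(h)\le1\qquad(h\in\mathcal N).
\end{equation}

\medskip\noindent\emph{Step 2: the marginal likelihood.}
Define
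\[
Z(z)=\int\exp(z^\T Wh-\|Wh\|_2^2/2)\,\pi_0(h)\,dh.
\]
This function is finite, even and log-convex, so $Z(z)\ge Z(0)>0$. Since $\pi_0$ is non-increasing along rays from the origin, rescaling $h$ gives
\begin{equation}\label{eq:dil}
\int e^{-t\|Wh\|_2^2}\pi_0(h)\,dh\le(2t)^{-d/2}Z(0),\qquad0<t\le1/2.
\end{equation}

Work on $\Omega_1$. On the support of $\pi_0$ we have $|\delta_i|\le N^{-7}$ for all $i$, and $|u_i|\le N^{-2}$ for $i\in\cB$. Since $\|\xi\|_1\le N^{3/2}$, Lemma \ref{lem:1}(b) gives $|\ell_\cB|\le1$ there. At points of the support outside $\mathcal N$, Lemma \ref{lem:1}(a) gives $\|Wh\|_2^2\ge cN^3$, and therefore
\[
\ell^G(h)\le\|\zeta\|_2^2-\|Wh\|_2^2/4\le N^2-cN^3-\|Wh\|_2^2/8.
\]
By \eqref{eq:dil}, these points contribute at most $e^{N^2-cN^3}2^dZ(0)\le Z(\zeta)/2$ to $Z(\zeta)$. Together with \eqref{eq:pi0} and \eqref{eq:near}, this yields
\begin{equation}\label{eq:den}
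\int e^{\ell_\cA+\ell_\cB}\pi\ \ge\ \tfrac12e^{-2}Z(\zeta)\qquad\text{on }\Omega_1.
\end{equation}

\medskip\noindent\emph{Step 3: a log-concave majorant.}
With $c_1\le1/2$ from Lemma \ref{lem:1}(a), set
\[
\rho_1(h)=\E\frac{e^{\ell^G(h)}}{Z(\zeta)},\qquad
\rho_2(h)=\frac{e^{2N^2-N^3/2}}{Z(0)}\prod_{i\in\cA}\big(e^{-c_1u_i^2}+e^{-c_1I_i}\big).
\]
By the Gaussian change of measure \eqref{eq:key}, $\rho_1$ is a multiple of $\int e^{-\|z\|_2^2/2}Z(z+Wh)^{-1}dz$. The integrand is even and log-concave in $(z,h)$. Pr\'ekopa's theorem \cite{Prekopa} states that marginals of log-concave functions are log-concave. So $\rho_1$ is even, log-concave and bounded by $1/Z(0)$. Fubini's theorem gives $\int\rho_1\pi_0=1$.

Expanding the product shows that $\rho_2$ is a finite sum of bounded even log-concave functions. On the support of $\pi_0$ we have $u_i^2\le I_i$, so \eqref{eq:dil} gives
\[
\int\rho_2\pi_0\le e^{2N^2-N^3/2}\,2^n(2c_1)^{-d/2}\le1.
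\]
Lemma \ref{lem:3} thus applies to $\rho=e^2\rho_1+\rho_2$, and gives
\begin{equation}\label{eq:weighted}
\int\rho\,e^{\alpha J/2-C_1H}\pi\le C.
\end{equation}

On $\Omega_1$, Lemma \ref{lem:1}(c) gives $\ell_\cA\le2N^2-2\cR_\cA$. For $h\notin\mathcal N$ it follows that
\[
e^{\ell_\cA+\cD_\cA/2}\le e^{2N^2-N^3/2-\cR_\cA}\le Z(\zeta)\rho_2(h).
\]
For $h\in\mathcal N$ we use \eqref{eq:near}. By \eqref{eq:den}, the posterior density of $h$ on $\Omega_1$ is then at most
\begin{equation}\label{eq:post}
C\,e^{\ell_\cB(h)-\cD_\cA(h)/2}\,U(h)\pi(h),\qquad U(h)=e^{2+\ell^G(h)}/Z(\zeta)+\rho_2(h).
\end{equation}
The variable $U(h)$ depends only on $\zeta$, and $\E U(h)=\rho(h)$.

\medskip\noindent\emph{Step 4: the observations in $\cB$.}
We use a weighted union bound of the kind found in \cite{BarronCover}. For $\gamma\in\mathbb Z^d$, let $w(\gamma)=\prod_{j:\gamma_j\ne0}(N\gamma_j^2)^{-1}$. Then $\sum_\gamma w(\gamma)\le(1+4/N)^d\le e^4$. Put
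\[
\delta_i^\gamma=\operatorname{sign}(x_i^\T\gamma)\,\epsilon\,(|x_i^\T\gamma|-N)_+.
\]
By Lemma \ref{lem:1}(c), the event
\[
\Omega_2=\Big\{\sum_\gamma w(\gamma)\exp\sum_{i\in\cB}\psi_i(\delta_i^\gamma)\le N\Big\}
\]
has probability at least $1-e^4/N$.

Given $h$, let $\gamma_j=0$ if $|h_j|\le\epsilon$, and otherwise round $h_j/\epsilon$ towards zero. Then $\log(1/w(\gamma))\le2J(h)$. Moreover, $\delta_i^\gamma$ lies between $0$ and $\delta_i$, within $2N\epsilon$ of $\delta_i$. On $\Omega=\Omega_1\cap\Omega_2$, Lemma \ref{lem:1}(d) gives
\[
\sum_{i\in\cB}\psi_i(\delta_i)\le\log N+2J(h)+CN\epsilon(N^2+N^{13/2})\le\log N+2J(h)+1.
\]
Since $H\ge L\ge16\log N$, we obtain on $\Omega$
\begin{equation}\label{eq:soft}
\ell_\cB(h)+2\cR_\cB(h)\le4J(h)+H(h)\qquad\text{for all }h\in\R^d.
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Consider the non-random sets
\[
E_1=\{\alpha J+\cD_\cA>2(C_1+1)H\},\qquad E_2=\{2\cR_\cB>4J+(C_1+2)H\}.
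\]
The variable $e^{\ell_\cB(h)}$ has mean one and is independent of $\zeta$. So \eqref{eq:post}, \eqref{eq:weighted} and $e^{-H}\le\tau$ give
\[
\E[\one_\Omega\Pi(E_1\mid Y)]\le C\int_{E_1}e^{-\cD_\cA/2}\rho\pi\le C\int e^{\alpha J/2-(C_1+1)H}\rho\pi\le C\tau.
\]
For $h\in E_2$, \eqref{eq:soft} gives $\ell_\cB\le-(C_1+1)H$ on $\Omega$, and the same bound follows for $E_2$. Outside $E_1\cup E_2$ we have $\cD+J\le\cD_\cA+\cR_\cB+J\le CH$. Since $\bbP(\Omega^c)\le C/N$, the proof is complete.\qed

\section{Proof of Theorem \ref{thm:2}}\label{app:2}
It suffices to prove the conclusions for every $h$ with $\cD(h)+J(h)\le CH(h)$. Put
\[
\bar h=\max_j(|h_j|\wedge|\beta_j^*|),\qquad\Gamma=\log\frac{1+\bar h}\tau,\qquad\vartheta=\sqrt{\tau(1+\bar h)}.
\]
Since $\Lambda_s\le1/\tau$, we have $H\le2s\Gamma$, and so $\cD(h)+J(h)\le C_2s\Gamma$. Each index in $S'=\{j:|h_j|>\vartheta\}$ contributes at least $\Gamma/2$ to $J$. Hence $|S'|\le C_0s$ with $C_0=2C_2$.

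Let $h'$ equal $h/2$ on $S'$ and zero elsewhere, so that $|x_i^\T(h-2h')|\le N\vartheta$. If $|x_i^\T h'|\ge N\vartheta$, then $x_i^\T h'$ lies between $0$ and $x_i^\T h$. Every other row contributes at most $N^3\vartheta^2$ to $\cD(h')$. By the monotonicity in Lemma \ref{lem:1}(a), $\cD(h')\le\cD(h)+N^4\vartheta^2$. As $\cD$ is non-decreasing along rays, the definition of $\phi$ gives
\begin{equation}\label{eq:boot}
n\phi^2\min\{\|h'\|_2,\,1+\|\beta^*\|_2\}^2\le C_2s\Gamma+1+\bar h.
\end{equation}
If $\bar h>1$, an index attaining $\bar h$ belongs to $S'$. The left side of \eqref{eq:boot} is then at least $n\phi^2\bar h^2/4$, and the right side is at most $CsL\bar h$. In all cases, therefore,
\[
\bar h\le\max\{1,\ CsL/(n\phi^2)\}.
\]

Under the hypothesis of (a), this implies $\Gamma\le CL$, so $\cD+J\le CsL$. Each $j$ with $|h_j|>\sqrt\tau$ contributes at least $L/2$ to $J$, which proves (a).

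Under the hypothesis of (b) with a large constant, $\bar h\le1$ and the minimum in \eqref{eq:boot} is below one. Thus $\|h'\|_2\le C\sqrt{sL/n}/\phi$ and $\|h'\|_1\le\sqrt{C_0s}\,\|h'\|_2$. Finally, $\|h-2h'\|_1\le d\vartheta\le2N^{-7}$. This is absorbed in the stated bounds, because \eqref{eq:D} implies $n\phi^2\le N^4$.\qed

\section{Proof of Theorem \ref{thm:3}}\label{app:3}
Let $y^\pm$ be the counts in an appended pair $e_1\pm v$. Put $D=y^+-y^-$ and $w=v^\T\beta$. The likelihood of the pair equals its likelihood for $v=0$, which depends only on $\beta_1$, multiplied by
\[
F(\beta_1,w)=\exp\{Dw-2e^{\beta_1}(\cosh w-1)\}.
\]
Every true vector used below has $\beta_1^*=M\to\infty$ and $v^\T\beta^*=0$. With $\omega=e^{-M/2}$, we then have $D\omega=O_P(1)$. For fixed $R'$, uniformly over $|\beta_1-M|\le R'$,
\begin{equation}\label{eq:F}
\begin{gathered}
F(\beta_1,w)\le\bar F(w):=\exp\{|Dw|-e^{-R'}w^2/\omega^2\},\qquad\int\bar F(w)\,dw=O_P(\omega),\\
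F(\beta_1,0)=1,\qquad\sup_{|w|\le2\omega}1/F(\beta_1,w)=O_P(1).
\end{gathered}
\end{equation}

Let $Y^{(1)}$ be the counts in rows with a non-zero first entry, and $Y^{(2)}$ the others. For (a) and (b),Fix $n$, $d$ and $R$, and let $\cC=\{\beta:\|\beta-Me_1\|_\infty\le3R\}$. Let $\mathcal K$ be the ratio of the maximum to the minimum over $\cC$ of the likelihood of $Y^{(2)}$. This likelihood is positive, continuous and free of $\beta_1$. So $\mathcal K$ is finite, and its law does not depend on $M$.

\medskip\noindent\emph{Part (a).}
Let $p$ be the infimum, and suppose $p>0$. Then $\Pi(\cC)>0$ for every $M$. Let $\mu$ be the posterior computed from $Y^{(1)}$ alone with the likelihood for $v=0$, conditioned on $\cC$. Write $\mathcal S=\{\|\beta\|_0\le k\}$.

First take $v=0$ and $\beta^*=Me_1$. The definition of $p$ gives $p\le\E[1\wedge\mathcal K\mu(\mathcal S)]$. Given $\varepsilon\in(0,1)$, choose $t>0$ with $\E[1\wedge t\mathcal K]\le\varepsilon$. Then
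\begin{equation}\label{eq:sparse}
\bbP(\mu(\mathcal S)\ge t)\ge p-\varepsilon\qquad\text{for every }M.
\end{equation}

Next, draw distinct $j,l$ uniformly from $\{2,\dots,d\}$ and, independently, $\theta$ uniformly from $[0,1]$. Take
\[
v=e_j-\theta e_l,\qquad\beta^*=Me_1+2R(\theta e_j+e_l).
\]
The vector $Y^{(1)}$ is independent of $(j,l,\theta)$ and has the same law as before, so \eqref{eq:sparse} still holds. For fixed $\beta\in\mathcal S$, the probability that $(\beta_j,\beta_l)\ne(0,0)$ is at most $2k/(d-1)$. Apply Markov's inequality to $\mu((\beta_j,\beta_l)\ne(0,0)\mid\mathcal S)$, conditionally on $Y^{(1)}$. It shows that the event $\mathcal E=\{\mu(\beta_j=\beta_l=0)\ge t\varepsilon\}$ satisfies
\[
\bbP(\mathcal E)\ge p-\varepsilon-\frac{2k}{(1-\varepsilon)(d-1)}.
\]

The ball $\{\|\beta-\beta^*\|_\infty\le R\}$ lies in $\cC\cap\{\beta_l\ge R\}$. Since $F=1$ when $\beta_j=\beta_l=0$, on $\mathcal E$ we have
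\[
\Pi(\|\beta-\beta^*\|_\infty\le R\mid Y)\le\frac{\mathcal K}{t\varepsilon}\int_{\beta_l\ge R}\bar F(\beta_j-\theta\beta_l)\,\mu(d\beta).
\]
The average of the integral over $\theta$ is at most $R^{-1}\int\bar F=O_P(\omega)$. Hence the right side tends to zero in probability as $M\to\infty$. The left side has expectation at least $p$, so
\[
p\le1-p+\varepsilon+\frac{2k}{(1-\varepsilon)(d-1)}.
\]
Let $\varepsilon\downarrow0$.

\medskip\noindent\emph{Part (b).}
Take $\beta^*=Me_1+2R(e_2+\dots+e_{k+1})$. Fix the coordinates outside $\{2,\dots,k+1\}$ at any values within $R$ of the truth, and integrate $\prod_{j=2}^kF(\beta_1,\beta_j-\beta_{j+1})$ against $G^{\otimes k}$.

By \eqref{eq:F} and the bounded density, the integral over $[R,3R]^k$ is $O_P(\omega^{k-1})$. The integral over $[-\omega,\omega]^k$ is at least $G([-\omega,\omega])^k/O_P(1)$. Both bounds are uniform in the fixed coordinates, and both regions lie in $\cC$ for large $M$. Therefore
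\[
\Pi(\|\beta-\beta^*\|_\infty\le R\mid Y)\le\mathcal K\,O_P\big(\omega^{k-1}/G([-\omega,\omega])^k\big).
\]
This tends to zero in probability along a suitable sequence $M\to\infty$.

\medskip\noindent\emph{Part (c).}
The counts in $Y^{(2)}$ have bounded means, and $\log d=o(n)$. By Bernstein's inequality, their score at $\beta^*$ has supremum norm at most $C\sqrt{n\log d}$ with probability tending to one. On this event, Taylor's formula bounds their absolute log-likelihood ratio on $\{\|\beta-\beta^*\|_1\le3b_n\}$ by $C(nb_n^2+\log d)$.

Every $\beta$ with $\|\beta-\beta^*\|_1\le b_n/2$ has $\beta_2,\beta_3\ne0$. Setting both coordinates to zero gives a point of the larger ball at which $F=1$. Adding two indices to a support multiplies its prior weight by at most $d^2$. Under the slab, the density of $\beta_2-\beta_3$ is at most $\lambda_n\le d$. Conditioning on the other coordinates and using \eqref{eq:F}, we get
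\[
\Pi(\|\beta-\beta^*\|_1\le b_n/2\mid Y)\le d^3e^{C(nb_n^2+\log d)}\,O_P(e^{-M_n/2}).
\]
This tends to zero if $Cc^2<1/4$.\qed

\section{Auxiliary results}\label{app:aux}
Lemma \ref{lem:1} concerns a single observation. Lemma \ref{lem:2} contains the peakedness comparisons, and Lemma \ref{lem:3} applies them to the prior.

\begin{lemma}\label{lem:1}
Consider one observation with true predictor $t^*$. Let $\theta^*=\eta(t^*)$, $I=I(t^*)$ and $\xi=(T-\E T)/\sqrt{V(t^*)}$. On the interior of the natural parameter space, put
\[
\lambda(\theta)=T(\theta-\theta^*)-A(\theta)+A(\theta^*),\qquad m=\sup_\theta\lambda(\theta)\ge0.
\]
Let $r(\delta)$ be the Bhattacharyya divergence, $\ell(\delta)=\lambda(\eta(t^*+\delta))$, $\psi=\ell/2+r$ and $u=\sqrt I\delta$.
\begin{itemize}
\item[(a)] $r$ is non-decreasing as $\delta$ moves away from zero. Also $r\ge c_1\min(u^2,I)$ for a constant $c_1\le1/2$, and $r\le Cu^2$ if $|\delta|\le1$.
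\item[(b)] $|\ell(\delta)-\xi u+u^2/2|\le C|\delta|(|\xi u|+u^2)$ if $|\delta|\le1$.
\item[(c)] $\E e^{\psi(\delta)}=1$, $\psi\le m$ and $\E m\le2$.
\item[(d)] If $\delta'$ lies between $0$ and $\delta$ and $|\delta-\delta'|\le1$, then $\psi(\delta)-\psi(\delta')\le C|\delta-\delta'|(m+\sqrt I|\xi|)$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\Delta=\eta(t^*+\delta)-\theta^*$. The derivative of $r$ in $\Delta$ is $\{A'(\theta^*+\Delta)-A'(\theta^*+\Delta/2)\}/2$, which has the sign of $\Delta$. For some $\theta_1,\theta_2$ between $\theta^*$ and $\theta^*+\Delta$,
\[
r=A''(\theta_1)\Delta^2/8,\qquad\ell=\xi\sqrt{V(t^*)}\,\Delta-A''(\theta_2)\Delta^2/2.
\]
By (R1), the ratios $\Delta/(\eta'(t^*)\delta)$ and $A''(\theta_i)/V(t^*)$ lie in $[e^{-K|\delta|},e^{K|\delta|}]$. This proves (a) and (b).

Direct substitution gives $\psi(\delta)=\lambda(\theta^*+\Delta/2)$, whence the first two claims in (c). For $\theta>\theta^*$, the events $\{\lambda(\theta)>x\}$ are nested half-lines in $T$, each of probability at most $e^{-x}$. The same holds for $\theta<\theta^*$. So $\bbP(m>x)\le2e^{-x}$, which completes (c).

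For (d), assume by symmetry that $\delta>0$, and let $\Delta'$ correspond to $\delta'$. If $\delta\le1$, use $\lambda'\le\sqrt{V(t^*)}\,|\xi|$ to the right of $\theta^*$, together with (R1). If $\delta>1$, concavity and $\lambda(\theta^*)=0$ give $\psi(\delta')\ge(\Delta'/\Delta)\psi(\delta)$. Applying (R1) on $[t^*+\delta-1,t^*+\delta]$ then yields
\[
\psi(\delta)-\psi(\delta')\le m(\Delta-\Delta')/\Delta\le e^Km(\delta-\delta').\qedhere
\]
\end{proof}

Call a non-negative function on $\R$ \emph{unimodal} if it is even, integrable and non-increasing on $(0,\infty)$. For $j\in S^*=\{j:\beta_j^*\ne0\}$, define
\[
P_j(x)=\begin{cases}\Lambda(|\beta_j^*+x|/|\beta_j^*|),&0<|\beta_j^*+x|<|\beta_j^*|/2,\\1,&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:2}
Let $\rho$ be a finite sum of bounded even log-concave functions on $\R^d$. Let $f_j$ be unimodal and supported in $[-\epsilon,\epsilon]$. Let $\tilde f_j$ be unimodal and constant on $[-\epsilon,\epsilon]$, with $\int\tilde f_j\le p_j\int f_j$. If $|S^*|\le s$, then
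\[
\int\rho(h)\prod_{j\in S^*}P_j(h_j)\prod_{j=1}^d(f_j+\tilde f_j)(h_j)\,dh\le3\Lambda_s^s\prod_{j=1}^d(1+p_j)\int\rho(h)\prod_{j=1}^df_j(h_j)\,dh.
\]
\end{lemma}
\begin{proof}
A unimodal function is a mixture of indicators of symmetric intervals. An even log-concave function on $\R$ is non-increasing on $(0,\infty)$. So, by Pr\'ekopa's theorem, integrating $\rho$ against unimodal functions of all coordinates but one leaves an even function $\Phi$ that is non-increasing on $(0,\infty)$.

Let $\mu$ be the probability measure with density proportional to $\rho\prod_j(f_j+\tilde f_j)$. Its marginal densities are therefore unimodal, and so are at most $1/(2|x|)$ at $x$. Where $P_j(x)\ne1$, we have $|x|>|\beta_j^*|/2$. Hence
\[
\int P_j^s\,d\mu\le1+2\int_0^{1/2}\Lambda(u)^s\,du\le3\Lambda_s^s.
\]
H\"older's inequality gives $\int\prod_{j\in S^*}P_j\,d\mu\le3\Lambda_s^s$.

It remains to replace $f_j+\tilde f_j$ by $f_j$, one coordinate at a time. The average $\bar\Phi(\sigma)$ of $\Phi$ over $[-\sigma,\sigma]$ is non-increasing in $\sigma$. The intervals in the mixture for $\tilde f_j$ have $\sigma\ge\epsilon$, and those for $f_j$ have $\sigma\le\epsilon$. Therefore
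\[
\int\Phi\tilde f_j\le\bar\Phi(\epsilon)\int\tilde f_j\le p_j\bar\Phi(\epsilon)\int f_j\le p_j\int\Phi f_j.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:3}
Let $\pi$ and $\pi_0$ be as in \eqref{eq:pi0}. There are constants $C_1,C$ such that, for every $\rho$ as in Lemma \ref{lem:2},
\[
\int\rho\,e^{\alpha J/2-C_1H}\pi\le C\int\rho\,\pi_0.
\]
\end{lemma}
\begin{proof}
Let $J_1(x)=\one\{|x|>\epsilon\}\log(|x|/\tau)$. For $j\notin S^*$, \eqref{eq:g} gives
\[
g_\tau(x)e^{\alpha J_1(x)/2}\le f_j(x)+\tilde f_j(x),\qquad\tilde f_j(x)=C\tau^{\alpha/2}(\epsilon\vee|x|)^{-1-\alpha/2}.
\]
Here $\int f_j\ge\int_{-1}^1g$ and $\int\tilde f_j\le C\tau^{\alpha/4}$. By \eqref{eq:tau}, we can take $p_j=C/N$.

For $j\in S^*$, write $B=|\beta_j^*|$ and $Q=1+|x|\wedge B$. We use the consequence $g(y)\le(2y'/y)^qg(y')$ of \eqref{eq:g}, valid for $0<y\le y'$. We first claim that, for $x\ne-\beta_j^*$,
\begin{equation}\label{eq:p1}
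g_\tau(\beta_j^*+x)\le CP_j(x)(Q/\tau)^q\,g_\tau(B+|x|).
\end{equation}
Put $b=B/\tau$, $w=|x|/\tau$ and $y=|\beta_j^*+x|/\tau$. If $y\ge b/2$, then $y\le b+w\le5y$, and the claim follows. If $y<b/2$, then $b/2<w<3b/2$, and
\[
g(y)\le\Lambda(y/b)\,g(b\wedge1)\le\Lambda(y/b)\{5(1\vee b)\}^qg(b+w).
\]
In this case $1\vee b\le2Q/\tau$, which proves \eqref{eq:p1}.

Next, for $|x|>\epsilon$,
\begin{equation}\label{eq:p2}
g_\tau(B+|x|)\le C\tau^{-q}Q^{q+1+\alpha}\,g_\tau(B+\epsilon)\,(1\vee|x|)^{-1-\alpha}.
\end{equation}
If $|x|\le1+B$, this follows from monotonicity and $1\vee|x|\le Q$. Otherwise $Q=1+B$, and it follows from
\[
g\big((B+|x|)/\tau\big)\le C|x|^{-1-\alpha},\qquad g\big((B+\epsilon)/\tau\big)\ge g(1)\{\tau/(2Q)\}^q.
\]

Combining \eqref{eq:p1} and \eqref{eq:p2}, and absorbing constants into powers of $1/\tau$, we obtain
\[
g_\tau(\beta_j^*+x)e^{\alpha J_1(x)/2}\le(Q/\tau)^CP_j(x)\{f_j(x)+\tilde f_j(x)\},\qquad\tilde f_j(x)=\epsilon\,g_\tau(B+\epsilon)(1\vee|x|)^{-1-\alpha/2}.
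\]
Since $\int f_j\ge2\epsilon g_\tau(B+\epsilon)$, we can take $p_j=C$.

Multiply over $j$ and apply Lemma \ref{lem:2}. The coordinates outside $S^*$ contribute $(1+C/N)^d\le e^C$. For $C_1$ large, $e^{-C_1H}$ cancels the factors $(Q/\tau)^C$, $(1+C)^s$ and $\Lambda_s^s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
For Poisson log-means $t^*$ and $t=t^*+\delta$,
\[
r(\delta)=\tfrac12(e^{t/2}-e^{t^*/2})^2=2e^{(t+t^*)/2}\sinh^2(\delta/4).
\]
This is at least $\delta^2/8$ whenever $t+t^*\ge0$, which holds for at least one row of each pair $\pm z_i$. The Kullback--Leibler divergence of a pair is the Bregman divergence of $2\cosh$, whose second derivative is at least $2$. This proves (a).

For (b), we use the small-ball method \cite{KM}. Consider the sets
\[
\{x:\ x^\T(2\beta^*+h)\ge0,\ |x^\T h|\ge c_0\|h\|_2\},\qquad\|\beta^*\|_0\le k,\quad\|h\|_0\le k.
\]
By symmetry, each has probability at least $c_0/2$. Each is a fixed Boolean combination of three half-spaces with $2k$-sparse normals, so the class has VC dimension $O(k\log d)$. By the Vapnik--Chervonenkis inequality, with the stated probability every such set contains at least $c_0n/4$ rows. Each of these rows contributes at least $c_0^2\|h\|_2^2/8$ to $\cD(h)$.
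\end{proof}

\end{document}
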